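# Sharp Round Complexity of Convex Relaxations for Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much sequential work is needed to compute the $\ell_p$ relaxation $\Omega_p$ of a submodular penalty on $d$ variables, introduced by Obozinski and Bach. We consider algorithms that evaluate the penalty in $r$ rounds, with polynomially many evaluations per round. For $p=\infty$, one round gives the norm exactly. For $1<p<\infty$ and fixed $r$, we show that the best possible approximation factor is of order $(d/\log d)^{1/(pqr)}$, where $1/p+1/q=1$. The dual norm obeys a different law. Its best factor is $d^{1/(q\Delta_r)}$ up to logarithmic terms, where $\Delta_r=1,2,\frac52,\frac{17}6,\dots$ is the value of an explicit linear program and $\Delta_r=\sqrt{2r}+O(1)$. The dual norm thus requires quadratically more rounds than the norm. All lower bounds are unconditional, and we give matching algorithms.

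## 1 Introduction

Submodular functions are a standard way to express prior knowledge on the support of a parameter vector. Bach (2010) relaxed such a function $F$ into a norm $\Omega_\infty$, given by its Lovász extension. Obozinski and Bach (2012) introduced the relaxations $\Omega_p$ for $p<\infty$, which avoid the tendency of $\Omega_\infty$ to produce coefficients of equal magnitude.

The two cases are computed very differently. To obtain $\Omega_\infty(w)$, one sorts $|w|$ and evaluates $F$ on $d$ sets, all known in advance. For $\Omega_p$, its dual norm and its proximal operator, Obozinski and Bach (2012, Sec. 6.3) use a sequence of submodular minimizations, each depending on the previous ones. Later work includes flow algorithms for special classes of functions (Kawahara and Yamaguchi, 2015). The dual norm is a line search in the submodular polyhedron, for which efficient sequential methods exist (Nagano, 2007; Goemans et al., 2017; Gupta and Zhu, 2026).

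Our objective is to determine how far this sequential computation can be shortened. In particular, could a formula in the style of the Lovász extension, or a few parallel batches of evaluations, give $\Omega_p$ even approximately?

The closest earlier results concern parallel submodular minimization. Lower bounds on the number of rounds were proved by Balkanski and Singer (2020), then raised to $d^{1/3}$ by Chakrabarty et al. (2021) and to $d$ by Chakrabarty et al. (2022), up to logarithmic factors. Chakrabarty et al. (2023) reach additive accuracy $\epsilon\max|F|$ in $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds. These results address exact or additive accuracy, and not multiplicative factors that grow with $d$. Such factors do appear in the bounds of Goemans et al. (2009) and Svitkina and Fleischer (2011) on approximating $F$ everywhere, but there the queries are made before the evaluation point is known. To our knowledge, no trade-off between rounds and approximation factor was known for $\Omega_p$ or its dual.

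We state the results in Section 2, prove the lower bounds in Section 3 and give the algorithms in Section 4.

Several ingredients come from earlier work. Hiding one random layer per round goes back to Karp et al. (1988) and, for submodular functions, to Balkanski and Singer (2018). Hiding a set behind a truncation is the device of Goemans et al. (2009) and Svitkina and Fleischer (2011), and nested matroid ranks were used by Chakrabarty et al. (2021). Our algorithms are in the spirit of the sample-and-prune methods for submodular maximization (Kumar et al., 2015; Balkanski and Singer, 2018).

**Notations.** Let $V=\{1,\dots,d\}$ with $d\ge2$. We write $s(A)=\sum_{i\in A}s_i$ and $F(i\,|\,A)=F(A\cup\{i\})-F(A)$. Powers of vectors are taken entrywise, and $\log$ is the natural logarithm. The exponent $q$ is conjugate to $p$, so that $pq=p+q\ge4$ for $1<p<\infty$.

## 2 Rounds of queries and approximation factors

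Throughout, $F:2^V\to\mathbb R_+$ is nondecreasing, submodular and positive on singletons, with $F(\varnothing)=0$. Let $\mathcal P=\{\kappa\in\mathbb R_+^d:\ \kappa(A)\le F(A)\text{ for all }A\subset V\}$. The norms of Obozinski and Bach (2012, Secs. 2 and 5) are
$$\Omega_p(w)=\max_{\kappa\in\mathcal P}\sum_{i\in V}\kappa_i^{1/q}|w_i|,\qquad \Omega_p^*(s)=\max_{A\ne\varnothing}\frac{\|s_A\|_q}{F(A)^{1/q}}.$$
Hölder's inequality gives $\Omega_p(w)\le F(\mathrm{Supp}(w))^{1/q}\|w\|_p$.

**Definition 1.** An *$r$-round algorithm* receives a vector and then queries values of $F$ in $r$ batches. Each batch may depend on the vector, on random coins and on earlier answers. The algorithm *approximates a quantity $\Omega$ within a factor $\alpha\ge1$* if, for every $F$ and every input vector, its output lies in $[\Omega,\alpha\Omega]$ with probability at least $2/3$.

The lower bounds allow unlimited computation between rounds. The algorithms run in polynomial time for fixed $p$.

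**Theorem 1 (The norm).** *Let $1<p<\infty$ and $r\ge1$.*

*(a) If an $r$-round algorithm with at most $Q$ queries approximates $\Omega_p$ within a factor $\alpha$, then*
$$\alpha\ge\frac1{4\sqrt r}\Big(\frac d{\log 8Q}\Big)^{1/(pqr)}.$$

*(b) An $r$-round algorithm with $O_p(d^3\log^3d)$ queries per round achieves $\alpha=21\,(d/\log d)^{1/(pqr)}$.*

For the dual norm, the exponent is given by the linear program
$$\Delta_r=\min\Big\{x_1\ :\ x_1\ge\dots\ge x_r,\quad \sum_{j=k}^a(1+x_a-x_j)\le x_r\ \text{ for all }1\le k\le a\le r\Big\}.\tag{1}$$
The summands are nondecreasing in $j$. Hence the last constraints are equivalent to $\sum_{j\le a}(1+x_a-x_j)_+\le x_r$ for all $a$.

**Theorem 2 (The dual norm).** *Let $1<p\le\infty$ and $r\ge1$.*

*(a) If an $r$-round algorithm with at most $Q$ queries approximates $\Omega_p^*$ within a factor $\alpha$, then*
$$\alpha^q\ge\frac1{4r^3}\Big(\frac d{64r^2\log(16r^3Q)}\Big)^{1/\Delta_r}.$$

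*(b) An $r$-round algorithm with $O(d^4\log^2(rd))$ queries per round achieves $\alpha^q=8r^2(1+\log d)\,d^{1/\Delta_r}$.*

The following estimates are proved in Appendix A.

**Proposition 1.** *We have $(\Delta_1,\dots,\Delta_4)=(1,2,\frac52,\frac{17}6)$, and $\sqrt{2r}-\frac12\le\Delta_r\le\sqrt{2r}+1$ for all $r$.*

The third computation considered by Obozinski and Bach is the proximal problem for $p=2$. After absorbing the regularization parameter into $F$, its value is $M(z)=\min_w\frac12\|w-z\|_2^2+\Omega_2(w)$.

**Theorem 3 (The proximal problem).** *An $r$-round algorithm with at most $Q$ queries that approximates $M$ within a factor $\alpha$ has $\alpha\ge\frac18r^{-2/3}(d/\log8Q)^{1/(3r)}$. The factor $22\,(d/\log d)^{1/(3r)}$ is achieved with $O(d^3\log^3d)$ queries per round.*

### 2.1 Special cases

**One round.** Consider any formula built from polynomially many values of $F$, at sets chosen from $w$ and random coins. By Theorem 1, it misses $\Omega_p$ by a factor of order $(d/\log d)^{1/(pq)}$ for some $F$. The exponent vanishes at $p=1$ and $p=\infty$, where closed forms exist, and is largest at $p=2$.

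**Case $p=2$.** With polynomially many queries, the optimal exponents of $d$ are as follows.

| Rounds | 1 | 2 | 3 | 4 | $r$ |
|---|---|---|---|---|---|
| Norm | $1/4$ | $1/8$ | $1/12$ | $1/16$ | $1/(4r)$ |
| Proximal value | $1/3$ | $1/6$ | $1/9$ | $1/12$ | $1/(3r)$ |
| Dual norm | $1/2$ | $1/4$ | $1/5$ | $3/17$ | $\sim1/\sqrt{8r}$ |

**Many rounds.** Fix $1<p<\infty$ and a budget $Q=d^k$ with $k\ge5$. For $r\le\log^2d$, the upper and lower bounds differ by $(\log d)^{O(1)}$. If $\log\log d\ll\log\alpha\ll\log d$, the least number of rounds needed for a factor $\alpha$ is therefore
$$(1+o(1))\,\frac{\log d}{pq\log\alpha}\quad\text{for }\Omega_p,\qquad\Big(\frac12+o(1)\Big)\Big(\frac{\log d}{q\log\alpha}\Big)^2\quad\text{for }\Omega_p^*.$$
Likewise, of the order of $(\log d/\log\log d)^2$ rounds are necessary and sufficient for a polylogarithmic approximation of $\Omega_p^*$. In least-squares regression, $\Omega_p^*(X^\top y)/n$ is the smallest regularization parameter giving a zero solution. Theorem 2 thus gives the cost of locating the start of the regularization path.

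### 2.2 Review of the tools used

We use the following classical facts (see, e.g., Bach, 2013).

**Truncation.** If $G$ is nondecreasing and submodular, so is $\min(c,G)$ for any constant $c$.

**Marginal bound.** For all $A,R\subset V$,
$$F(A)\le F(R)+\sum_{i\in A}F(i\,|\,R).\tag{2}$$

**Greedy vectors.** Order a set $R$. Let $z_i=F(i\,|\,\text{predecessors of }i)$ for $i\in R$, and $z_i=0$ otherwise. Then $z\in\mathcal P$ and $z(V)=F(R)$.

**Lexicographically optimal base** (Fujishige, 1980). For each $s\in(0,\infty)^d$ there is $\kappa^*\in\mathcal P$ such that every set $A_\theta=\{i:\kappa_i^*\le\theta s_i\}$ satisfies $\kappa^*(A_\theta)=F(A_\theta)$.

We also use two Chernoff bounds. If $Z$ is a sum of independent $[0,1]$-valued variables and $0<\eta<1$, then
$$\mathbb P(Z\le\tfrac12\mathbb EZ)\le e^{-\mathbb EZ/8},\qquad \mathbb P(Z>n)\le e^{-\eta^2n/2}\ \text{ whenever }\mathbb EZ\le(1-\eta)n.\tag{3}$$

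## 3 Lower bounds

### 3.1 Indistinguishable pairs

**Definition 2.** Let $F^+$ and $F^-$ be set-functions determined by random variables $\xi_1,\dots,\xi_r$. The pair is *indistinguishable* if, for each $j$, there is a set-function $G_j$ determined by $\xi_1,\dots,\xi_j$ such that, for every $A\subset V$,
$$\mathbb P\big(F^+(A)=F^-(A)=G_j(A)\ \big|\ \xi_1,\dots,\xi_{j-1}\big)\ge1-\frac1{8Q}.$$

**Lemma 1.** *Let $(F^+,F^-)$ be indistinguishable, and fix an input vector. Suppose that, with probability at least $7/8$, the values of a quantity for $F^+$ and $F^-$ differ by a factor at least $\beta$. Then no $r$-round algorithm with at most $Q$ queries approximates it within a factor $\alpha<\beta$.*

*Proof.* Run the algorithm with the answers $G_j$ in round $j$, stopping it if it would exceed its budget. The queries of round $j$ then depend only on its coins and on $\xi_1,\dots,\xi_{j-1}$. By a union bound, with probability at least $7/8$ all answers agree with both $F^+$ and $F^-$. In that case, the same coins give the same output on $F^+$ and on $F^-$.

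If $\alpha<\beta$, the algorithm therefore fails on at least one of the two functions with probability at least $3/4$. But its two failure probabilities sum to at most $2/3$. ∎

### 3.2 The norm and the proximal problem

We show that $r$ rounds cannot tell whether deleting a few variables makes the penalty collapse. The variables to be deleted form $r$ random blocks. Block $j$ saturates the function on all sets that are large enough to reveal anything about later blocks.

**Proposition 2.** *Let $\ell=8\log8Q$ and $\varepsilon=(\ell/2d)^{1/r}$, and let $u,v\in(0,1)$ satisfy $uv=4r^2\varepsilon$. There is an indistinguishable pair with $F^+(A)\ge|A|/d$ and $F^-(A)\le1$ for all $A$, such that, with probability at least $7/8$, some set $B$ satisfies*
$$|B|\le ud\qquad\text{and}\qquad F^-(V\setminus B)\le v.$$

*Proof.* Let $\delta=u/(2r)$, $n_0=0$, and $n_j=\ell\varepsilon^{1-j}/\delta$ for $1\le j\le r$. The sequence $(n_j)$ is increasing, and
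$$\delta n_1=\ell,\qquad \frac{2n_{j-1}}{\delta n_j}=\frac vr\ \ (j\ge2),\qquad \frac{n_r}d=\frac vr.\tag{4}$$
Let $B_1,\dots,B_r$ be independent random sets, each containing each element independently with probability $\delta$. Define
$$H(A)=\sum_{j=1}^r\frac2{\delta n_j}\Big(|A\cap B_j|+\min\big(|A\setminus B_j|,\,n_{j-1}\big)\Big),$$
$$F^+(A)=\min\Big(1,\ H(A)+\frac{|A|}d\Big),\qquad F^-(A)=\min\Big(1,\ H(A)+\frac{\min(|A|,n_r)}d\Big).$$
Both functions are nondecreasing, submodular and positive on singletons, and $F^+(A)\ge|A|/d$.

We check Definition 2 with $\xi_j=B_j$.

- If $|A|>n_j$, then by (3) we have $|A\cap B_j|\ge\delta n_j/2$, except with probability $e^{-\ell/8}=1/(8Q)$. On this event $F^+(A)=F^-(A)=1$, so we set $G_j(A)=1$.
- If $|A|\le n_j$, then every bracket of index greater than $j$ in $H(A)$ equals $|A|$, and so does $\min(|A|,n_r)$. Thus $F^+(A)=F^-(A)$. This value depends only on $B_1,\dots,B_j$, and we take it as $G_j(A)$.

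Finally, let $B=B_1\cup\dots\cup B_r$. By (4), $F^-(V\setminus B)\le v$. Moreover $\mathbb E|B|\le ud/2$ and $ud\ge\delta n_r\ge\ell$. By (3), $\mathbb P(|B|>ud)\le e^{-\ell/8}\le1/8$. ∎

*Proof of Theorem 1(a).* Let $x=(4r^2\varepsilon)^{1/(pq)}$. Since $pq\ge4$, the claimed bound is at most $1/(2x)$, so we may assume $x<1/2$. Apply Proposition 2 with $u=x^p$ and $v=x^q$.

For $F^+$, the vector $\kappa=1_V/d$ lies in $\mathcal P$, so $\Omega_p(1_V)\ge d^{1/p}$. For $F^-$, with probability at least $7/8$,
$$\Omega_p(1_V)\le\Omega_p(1_B)+\Omega_p(1_{V\setminus B})\le(ud)^{1/p}+v^{1/q}d^{1/p}=2x\,d^{1/p}.$$
Lemma 1 gives $\alpha\ge1/(2x)$. ∎

*Proof of the lower bound in Theorem 3.* Exchanging minimum and maximum, as in Obozinski and Bach (2012, Sec. 6.3), gives
$$M(z)=\max_{\kappa\in\mathcal P}\ \frac12\sum_{i\in V}\Big(z_i^2-\big(|z_i|-\sqrt{\kappa_i}\big)_+^2\Big).\tag{5}$$
Let $x=(2r^2\varepsilon)^{1/3}$. The claimed bound is at most $1/(4x)$, so we may assume $x<1/4$. Take $u=2x$, $v=x^2$ and $z=1_V/\sqrt d$.

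For $F^+$, the choice $\kappa=1_V/d$ gives $M(z)\ge1/2$. For $F^-$, the choice $w=z_{V\setminus B}$ gives $M(z)\le u/2+\sqrt v=2x$. Lemma 1 concludes. ∎

### 3.3 The dual norm

The dual norm can be determined by a small set, which allows a harder construction. We hide this set at the end of a random chain $V=U_0\supset U_1\supset\dots\supset U_r$. For each $a$, one summand of $F$ pays for the elements of $U_a\setminus U_{a+1}$, and all earlier layers are used to saturate that summand. The program (1) balances the rate at which the chain shrinks against the densities at which saturation occurs.

*Proof of Theorem 2(a).* Since $\Omega_p^*(1_V)^q=\max_{A\neq\varnothing}|A|/F(A)$, it suffices to create a gap in this ratio.

**Parameters.** Let $x$ be optimal in (1), and put $x_0=x_1$. Set
$$\delta=\frac1{2r},\qquad L=64r^2\log(16r^3Q),\qquad g=(d/L)^{1/\Delta_r}.$$
We may assume $g>1$, since otherwise there is nothing to prove. For $0\le j\le r$, let $n_j=d\,g^{x_j-x_1}(1-\delta)^j$. Then $n_0=d$ and $n_j\le(1-\delta)n_{j-1}$.

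Let $t_{a,0}=0$ for $0\le a\le r$. For $1\le j\le a\le r$, let
$$t_{a,j}=g^{-\sum_{l=j}^a(1+x_a-x_l)_+},\qquad \omega_{a,j}=\frac{n_a}{\delta\,t_{a,j}\,n_{j-1}}.$$
The densities $t_{a,j}$ are nondecreasing in $j$, and $t_{a,a}=1/g$ for $a\ge1$. Let $\mathcal T$ be the set of nonzero densities.

By (1), every $t\in\mathcal T$ is at least $g^{-x_r}$. Since $(1-\delta)^r\ge1/2$, this gives
$$tn_m\ge L/2\qquad\text{for all }t\in\mathcal T\cup\{1\}\text{ and }0\le m\le r.\tag{6}$$
For $2\le j\le a$, we have $n_a/n_{j-1}\le g^{x_a-x_{j-1}}$ and $t_{a,j-1}/t_{a,j}\le g^{-1-x_a+x_{j-1}}$. Hence
$$\omega_{a,j}\,t_{a,j-1}\le2r/g.\tag{7}$$

**The functions.** Obtain $U_j$ from $U_{j-1}$ by keeping each element independently with probability $(1-\delta)n_j/n_{j-1}$, and put $U_{r+1}=\varnothing$. For $1\le j\le r+1$ and $t\ge0$, define
$$\rho_{j,t}(A)=\min\Big(|A|,\ \min_{j\le m\le r}\big(|A\setminus U_m|+tn_m\big)\Big).\tag{8}$$
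In particular, $\rho_{r+1,t}(A)=|A|$ and $\rho_{j,t}(A)\ge|A\setminus U_j|=\rho_{j,0}(A)$.

These functions are nondecreasing and submodular. Indeed, $\rho_{j,t}(A)=|A\setminus U_j|+\psi_j(A)$, where $\psi_{r+1}=0$ and
$$\psi_m(A)=\min\big(tn_m,\ |A\cap(U_m\setminus U_{m+1})|+\psi_{m+1}(A)\big).$$
Now let
$$H_a=\sum_{j=1}^a\omega_{a,j}\,\rho_{j,\,t_{a,j-1}}+\rho_{a+1,\,t_{a,a}},\qquad F^+=\sum_{a=0}^r\min(n_a,H_a).$$
Define $F^-$ in the same way, except that the last term $\rho_{r+1,1/g}$ of $H_r$ is replaced by $\rho_{r,1/g}$. Both functions are nondecreasing, submodular and positive on singletons.

**Concentration.** Condition on $U_1,\dots,U_j$. Fix $t\in\mathcal T\cup\{1\}$, a set $S\subset U_j$ with $|S|\le\lceil tn_j\rceil$, and $j<m\le r$. By (6),
$$\mathbb E|S\cap U_m|\le(1-\delta)tn_m+1\le(1-\delta/2)\,tn_m.$$
By (3) and (6),
$$\mathbb P\big(|S\cap U_m|>tn_m\big)\le e^{-\delta^2L/16}=\frac1{16r^3Q}.\tag{9}$$

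**The gap.** Apply (9) with $j=0$, $S=V$ and $t=1$. With probability at least $15/16$, we have $|U_a|\le n_a$ for all $a$. On this event,
$$F^+(A)\ge\sum_{a=0}^r\min\big(n_a,|A\setminus U_{a+1}|\big)\ge\sum_{a=0}^r|A\cap(U_a\setminus U_{a+1})|=|A|.$$
On the other hand, $\rho_{j,t}(U_r)\le tn_r$ for $j\le r$. With (7), this gives
$$F^-(U_r)\le\frac{n_r}g\sum_{a=1}^r\big(2r(a-1)+1\big)\le\frac{r^3n_r}g.$$
Since $\mathbb E|U_r|\ge n_r/2$, we have $|U_r|\ge n_r/4$ except with probability $e^{-L/32}\le1/16$. Thus, with probability at least $7/8$, the maximal ratio is at most $1$ for $F^+$ and at least $g/(4r^3)$ for $F^-$.

**Indistinguishability.** Take $\xi_j=U_j$. For a set $A$ and $t\in\mathcal T$, let $S_{j,t}$ consist of the first $\min(|A\cap U_j|,\lceil tn_j\rceil)$ elements of $A\cap U_j$. Call $A$ *$j$-typical* if $|S_{j,t}\cap U_m|\le tn_m$ for all $t\in\mathcal T$ and $j<m\le r$.

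Fix $1\le j\le r$. Since $|\mathcal T|\le r^2$, (9) shows that, given $U_1,\dots,U_{j-1}$, a fixed set $A$ is both $(j-1)$-typical and $j$-typical with probability at least $1-1/(8Q)$. Assume that it is.

For $m>j$ and $t\in\mathcal T$, $j$-typicality gives
$$|A\setminus U_m|+tn_m\ \ge\ |A\setminus U_j|+|S_{j,t}|\ \ge\ \min\big(|A|,\ |A\setminus U_j|+tn_j\big).$$
So for $l\le j$, the indices $m>j$ can be dropped from the expression (8) of $\rho_{l,t}(A)$. This also holds for $t=0$. These terms are therefore given by formulas involving only $U_1,\dots,U_j$, which takes care of all summands with $a<j$.

For $a\ge j$, put $t=t_{a,j}$ and use $(j-1)$-typicality. There are two cases.

- If $|A\cap U_{j-1}|\ge tn_{j-1}$, then $|A\setminus U_j|\ge|S_{j-1,t}|-tn_j\ge\delta tn_{j-1}$. The $j$-th term of $H_a(A)$ is then at least $n_a$, so the summand equals $n_a$.
- Otherwise $S_{j-1,t}=A\cap U_{j-1}$, so $|A\cap U_m|\le tn_m$ for all $m\ge j$. Hence $\rho_{l,t'}(A)=|A|$ whenever $l\ge j$ and $t'\ge t$. This applies to every term of $H_a$ after the $j$-th, including both versions of the last term of $H_r$.

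We have expressed $F^+(A)$ and $F^-(A)$ by one formula involving only $U_1,\dots,U_j$, and we take this formula as $G_j(A)$. Lemma 1 gives $\alpha^q\ge g/(4r^3)$. ∎

## 4 Matching algorithms

### 4.1 An integral form of the norm

By restricting $F$ to the support of $w$, we may assume that $s=|w|^p$ is positive; the arguments below use only $|V|\le d$. For $\theta>0$ and a function $h$ on $(0,\infty)$, define
$$K(\theta)=\min_{A\subset V}F(A)+\theta\,s(V\setminus A),\qquad I[h]=\frac1{pq}\int_0^\infty h(\theta)\,\theta^{-1-1/p}\,d\theta.$$
The next identity is an analogue of the $K$-method of real interpolation.

**Lemma 2.** *For all $\kappa\in\mathcal P$, we have $\sum_i\min(\kappa_i,\theta s_i)\le K(\theta)$. Moreover, $\Omega_p(w)=I[K]$. For $s=z^2$, we have $M(z)=\frac14\int_0^1K(\theta)\,\theta^{-3/2}\,d\theta$.*

*Proof.* For every $A$, the sum is at most $\kappa(A)+\theta s(V\setminus A)$, which proves the inequality. For $\kappa=\kappa^*$, the choice $A=A_\theta$ shows that equality holds for all $\theta$ simultaneously.

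Direct integration gives $I[\min(\kappa_i,\theta s_i)]=\kappa_i^{1/q}s_i^{1/p}$. Summing and maximizing over $\kappa$ yields $\Omega_p(w)=I[K]$. Likewise, $\frac14\int_0^1\min(\kappa_i,\theta z_i^2)\,\theta^{-3/2}d\theta$ equals the contribution of $i$ to (5). ∎

For $R\subset V$, let
$$K_R(\theta)=F(R)+\sum_{i\in V}\min\big(\theta s_i,\ F(i\,|\,R)\big).$$
Applying (2) to $A=\{i:F(i\,|\,R)\le\theta s_i\}$ shows that $K_R\ge K$. Each term of $K_\varnothing$ is at most $K$, so $K_\varnothing\le dK$.

### 4.2 Computation of $\Omega_p$

We look for sets $R$ that make $K_R$ small. To do so, we sample each variable at a rate inversely proportional to its current marginal value.

> **Algorithm 1.** Sampling a set $R$.
>
> **Require:** $\theta>0$, $b\ge1$, $\gamma>0$.
> 1. Let $c=\theta s$, $R_0=\varnothing$, and $m_i^0=\gamma$ for all $i$.
> 2. For $j=1,\dots,r$:
>    - Let $t_i^j=bc_i/(r\,m_i^{j-1})$ if $m_i^{j-1}>0$, and $t_i^j=0$ otherwise.
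>    - Draw a set $S_j$ containing each $i$ independently with probability $1-e^{-t_i^j}$.
>    - Let $R_j=R_{j-1}\cup S_j$, and query $F(R_j)$ and all $m_i^j=F(i\,|\,R_j)$.
> 3. Return $R=R_r$.

**Proposition 3.** *Let $a,b\ge1$ satisfy $(ab)^r=d/\log d$, and assume $K(b\theta)\le\gamma\log d\le2K(b\theta)$. With probability at least $1/(2d)$,*
$$K_R(\theta)\le\Psi(\theta):=8K(b\theta)+2aK(\theta/a).$$

*Proof.* Let $A$ attain the minimum in $K(b\theta)$, and let $B=V\setminus A$. The event $S_1\cap B=\varnothing$ has probability $\exp(-b\,c(B)/(r\gamma))\ge1/d$. All expectations below are conditional on this event. The conditioning affects only the draws of elements of $B$ in round 1.

Order $R$ by round of first appearance, and then by index. The associated greedy vector is $z=\sum_jz^j$, where
$$z_i^j=1_{\{i\in S_j\}}\,F\big(i\,\big|\,R_{j-1}\cup\{l\in S_j:l<i\}\big).$$
Let $\kappa=\mathbb Ez\in\mathcal P$. For $i\in B$, we have $z_i^1=0$, and $\mathbb Ez_i^j\le\mathbb E[t_i^jm_i^{j-1}]\le bc_i/r$ for $j\ge2$. Hence
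$$\mathbb EF(R)=\kappa(A)+\kappa(B)\le F(A)+b\,c(B)=K(b\theta).\tag{10}$$

Now let $i\in A$. Condition on the earlier rounds and on $S_j\setminus\{i\}$, and write $t=t_i^j$ and $\mu=F(i\,|\,R_{j-1}\cup(S_j\setminus\{i\}))$. By submodularity, the conditional mean of $z_i^j$ is at least $(1-e^{-t})\mu$. The conditional mean of $t\,m_i^j$ is $te^{-t}\mu$, which is no larger. Thus $X_i=\sum_jt_i^jm_i^j$ satisfies $\mathbb EX_i\le\kappa_i$.

If $m_i^r>0$, then all $m_i^j$ are positive, and the arithmetic-geometric mean inequality gives
$$X_i=\frac{bc_i}r\sum_{j=1}^r\frac{m_i^j}{m_i^{j-1}}\ \ge\ bc_i\Big(\frac{m_i^r}\gamma\Big)^{1/r}.$$
So either $aX_i\ge c_i$ or $m_i^r\le\gamma(ab)^{-r}$. In all cases,
$$\min(c_i,m_i^r)\le\min(c_i,aX_i)+\gamma(ab)^{-r}.$$
By Jensen's inequality and Lemma 2,
$$\mathbb E\sum_{i\in V}\min(c_i,m_i^r)\le c(B)+\sum_{i\in A}\min(c_i,a\kappa_i)+\gamma\log d\le3K(b\theta)+aK(\theta/a).$$
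Together with (10), this gives $\mathbb EK_R(\theta)\le\Psi(\theta)/2$. Markov's inequality concludes. ∎

*Proof of Theorem 1(b).* Let $\beta=(d/\log d)^{1/(pqr)}$, $a=\beta^q$ and $b=\beta^p$. A change of variables gives
$$I[\Psi]=(8b^{1/p}+2a^{1/q})\,I[K]=10\beta\,\Omega_p(w).$$

**Choice of parameters.** Let $\theta_i=F(\{i\})/s_i$ and $W=\bigcup_i[\theta_id^{-q},\theta_id^p]$. Direct integration of each term of $K_\varnothing$ gives
$$I[K_\varnothing1_{W^c}]\le\frac1d\sum_is_i\theta_i^{1/q}=\frac1d\sum_i|w_i|F(\{i\})^{1/q}\le\Omega_p(w).\tag{11}$$
Let $\Theta$ be the set of powers of two $\theta'$ such that $[\theta',2\theta']$ meets $W$. It has at most $n=d(pq\log_2d+2)$ elements.

For each $\theta'\in\Theta$, we try all values $\gamma=2^{-k}K_\varnothing(b\theta')/\log d$ with $0\le k\le\log_2d$. One of them satisfies the assumption of Proposition 3. We run $T=\lceil2d\log3n\rceil$ independent copies of Algorithm 1 for each pair $(\theta',\gamma)$, all in parallel.

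**The first round.** These parameters depend on the values of $F$ on singletons, but no extra round is needed. For each of the $T$ copies, draw independent standard exponential variables $E_i$ and sort $V$ by $E_i/s_i$. In round 1, query every prefix of this order, including the empty one, and all its one-element extensions. For any $(\theta',\gamma)$, the set
$$S_1=\{i:E_i/s_i\le b\theta'/(r\gamma)\}$$
has the required law and is one of these prefixes. Every round thus uses $O_p(d^3\log^3d)$ queries.

**The output.** Let $\hat K$ be the pointwise minimum of $K_\varnothing$ and all the functions $K_R$ obtained. We output $I[\hat K]$, which is always at least $\Omega_p(w)$.

With probability at least $1-ne^{-T/(2d)}\ge2/3$, we have $\hat K\le\Psi$ on $\Theta$. For $\theta'\in\Theta$ and $\theta\in[\theta',2\theta']$, we then get $\hat K(\theta)\le2\hat K(\theta')\le2\Psi(\theta)$. With (11), $I[\hat K]\le(20\beta+1)\,\Omega_p(w)$. ∎

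*Proof of the upper bound in Theorem 3.* Use the same algorithm with $p=2$ and $s=z^2$, and integrate over $(0,1]$ only. Take $\beta=(d/\log d)^{1/(3r)}$, $a=\beta^2$, $b=\beta$ and $\theta_i=\min(1,F(\{i\})/s_i)$.

Since $K(b\theta)\le bK(\theta)$, the integral of $\Psi$ is at most $(8b+2\sqrt a)M(z)=10\beta M(z)$. The first inequality of (11) still holds. Taking $\kappa=\theta_is_i1_{\{i\}}$ in (5) shows that $s_i\sqrt{\theta_i}\le2M(z)$. The output is therefore at most $(20\beta+2)M(z)$. ∎

### 4.3 Computation of $\Omega_p^*$

We first estimate $\lambda(W)=\min\{F(A)/|A|:\varnothing\ne A\subset W\}$ for a given nonempty set $W$.

For $U\subset V$, let $\phi^U$ be the mean greedy vector of a uniformly random order of $U$, that is, the Shapley value of $F$ restricted to $U$. Generate the order with independent standard exponential arrival times, and let $R_t$ be the set of elements that have arrived by time $t$. For $i\in U$ and $t>0$, submodularity gives
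$$\phi_i^U=\int_0^\infty e^{-u}\,\mathbb EF(i\,|\,R_u\setminus\{i\})\,du=\int_0^\infty\mathbb EF(i\,|\,R_u)\,du\ \ge\ t\,\mathbb EF(i\,|\,R_t).\tag{12}$$

> **Algorithm 2.** Testing a threshold $\tau$.
>
> 1. In round 1, query all singletons.
> 2. For each $N\in\{1,\dots,d\}$ in parallel:
>    - Let $U_1=\{i\in W:F(\{i\})\le N\tau\}$.
>    - For $j=1,\dots,r-1$, use round $j+1$ to compute the average $\hat\phi$ of the greedy vectors of $T$ independent random orders of $U_j$. Let $U_{j+1}=\{i\in U_j:\hat\phi_i\le\tau\}$.
> 3. Accept if $|U_r|\ge N$ for some $N$.

Call an execution *accurate* if $\phi_i^{U_j}\le2\tau$ for all $N$, $j$ and $i\in U_{j+1}$. The entries of the greedy vectors lie in $[0,d\tau]$. By (3), a given triple $(N,j,i)$ violates this condition with probability at most $e^{-T/(4d)}$.

The program (1) now reappears: unless $\lambda(W)$ is small, the sizes of the sets $U_j$ must give a feasible point.

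**Proposition 4.** *If $\tau\ge2r\lambda(W)$, Algorithm 2 accepts. If an accurate execution accepts, then $\lambda(W)\le2r\tau\,d^{1/\Delta_r}$.*

*Proof.* For the first claim, let $A\subset W$ be nonempty with $F(A)\le\tau|A|/(2r)$, and take $N=\lceil|A|/2\rceil$. By monotonicity, $A\subset U_1$. Since $\hat\phi\in\mathcal P$, each round removes at most $F(A)/\tau\le|A|/(2r)$ elements of $A$. Hence $|U_r|\ge N$.

For the second claim, fix an accepting value $N$ and write $N_j=|U_j|\ge N$. Suppose that $\lambda(W)>2r\tau g$ for some $g>d^{1/\Delta_r}$. Fix $1\le k\le a\le r$, and let $\mu=2\tau gN_a$. We show by induction on $j=k,\dots,a$ that
$$F(A)\le(j-k)\mu+\gamma_j|A|\quad\text{for all }A\subset U_j,\qquad\text{where }\ \gamma_j=2\tau N\prod_{l=k}^{j-1}\frac{N_l}{gN_a}.\tag{13}$$
For $j=k$, this follows from subadditivity and the definition of $U_1$.

Assume (13) for some $j<a$, and consider the random set $R_t\subset U_j$ with $t=\mu/(\gamma_jN_j)$. Since $\mathbb E|R_t|\le tN_j$, we have $\mathbb EF(R_t)\le(j-k+1)\mu$. For $i\in U_{j+1}$, accuracy and (12) give
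$$\mathbb EF(i\,|\,R_t)\le2\tau/t=\gamma_{j+1}.$$
Taking expectations in (2) proves (13) for $j+1$.

We now apply (13) to $A=U_a$:
$$r\mu<\lambda(W)N_a\le F(U_a)\le(r-1)\mu+\gamma_aN_a.$$
Thus $\gamma_a>2\tau g$, which means that
$$\prod_{l=k}^a\frac{gN_a}{N_l}<N\le N_r.$$
This holds for all $k\le a$, so $x_j=\log_gN_j$ is feasible in (1). Therefore $d\ge N_1\ge g^{\Delta_r}>d$, a contradiction. ∎

*Proof of Theorem 2(b).* Since $\Omega_p^*(s)^q=\Omega_\infty^*(|s|^q)$, we may take $p=\infty$ and $s\ge0$, $s\ne0$. For each positive entry $\sigma$ of $s$, let $W_\sigma=\{i:s_i\ge\sigma\}$, and put $\Lambda=\max_\sigma\sigma/\lambda(W_\sigma)$. Then
$$\Lambda\le\Omega_\infty^*(s)\le(1+\log d)\,\Lambda.\tag{14}$$
The first inequality is immediate. For the second, let $\sigma>0$ be the $k$-th largest entry of $s$ on a set $A$. Then $\lambda(W_\sigma)\le F(A)/k$, so $\sigma\le\Lambda F(A)/k$, and we sum over $k$.

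For each $W=W_\sigma$, round 1 reveals $f=\min_{i\in W}F(\{i\})$, and $f/d\le\lambda(W)\le f$. Run Algorithm 2 in parallel for all $\tau=2rf\,2^{-k}$ with $0\le k\le\log_2d$. With $T=\lceil4d\log(6rd^4)\rceil$, all executions are accurate with probability at least $2/3$, and each round uses $O(d^4\log^2(rd))$ queries.

Let $\hat\tau$ be the smallest accepted threshold. Proposition 4 gives $\hat\tau\le4r\lambda(W)$ and $\lambda(W)\le2r\hat\tau\,d^{1/\Delta_r}$, that is,
$$\frac1{\lambda(W)}\le\frac{4r}{\hat\tau}\le\frac{8r^2d^{1/\Delta_r}}{\lambda(W)}.$$
We output the right-hand side of (14), with each $1/\lambda(W_\sigma)$ replaced by its estimate $4r/\hat\tau$. ∎

## 5 Conclusion

We determined, for every number of rounds, the optimal approximation exponent for the $\ell_p$ relaxation of a submodular penalty, for its dual norm, and for the value of the proximal problem when $p=2$. For a fixed number of rounds, the bounds match up to constants for the norm and the proximal value, and up to logarithms for the dual norm. In particular, the sequential nature of the algorithms of Obozinski and Bach cannot be removed, even at the price of a large error.

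Several questions remain. The bounds for the dual norm leave a gap polynomial in $r$ and $\log d$, so the exact number of rounds for a constant factor is open. Our hard instances rely on truncations, and we do not know whether overlap count functions, accessed through their values, are as hard. Finally, the lower bounds concern access to $F$ by evaluations, and do not restrict algorithms that exploit an explicit description of $F$.

## A Proof of Proposition 1

**Upper bound.** Let $m=\lceil\sqrt{2r}\rceil$ and $x_j=\frac{m+1}2+\frac{r-j}m$. Then
$$\sum_{j\le a}(1+x_a-x_j)_+\le\sum_{l=0}^{m-1}\Big(1-\frac lm\Big)=x_r.$$
So $x$ is feasible, and $x_1\le\sqrt{2r}+1$. Every feasible point has $x_1\ge x_r\ge1$, so the minimum in (1) is attained.

**Lower bound.** Let $x$ be feasible, and let $h=\sum_j1_{[x_j,x_j+1]}$. This function has integral $r$ and is supported on an interval of length $x_1-x_r+1$. Moreover,
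$$\int h^2=2\sum_{a=1}^r\sum_{j\le a}(1+x_a-x_j)_+-r\le r(2x_r-1).$$
The Cauchy–Schwarz inequality gives
$$r\le2\big(x_r-\tfrac12\big)(x_1-x_r+1)\le\tfrac12\big(x_1+\tfrac12\big)^2,$$
and so $x_1\ge\sqrt{2r}-\frac12$.

**First values.** Let $x$ be feasible, and let $\bar x_a$ be the mean of $x_1,\dots,x_a$. The constraint with $k=1$ reads $\bar x_a-x_a\ge1-x_r/a$. For $a\ge2$, it follows that
$$\bar x_{a-1}-\bar x_a=\frac{\bar x_a-x_a}{a-1}\ge\frac1{a-1}-\frac{x_r}{a(a-1)}.$$
Summing over $2\le a\le r$ and adding $\bar x_r\ge1+x_r(1-1/r)$ gives $x_1\ge1+\sum_{l=1}^{r-1}1/l$. For $r=1,\dots,4$, this bound is attained by the feasible points $(1)$, $(2,2)$, $(\frac52,\frac52,2)$ and $(\frac{17}6,\frac{17}6,\frac73,2)$. ∎
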